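\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{\bf The Minimal Order of Linear Least Squares Flows over Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states a node needs in order to compute an exact least squares solution by a linear flow with constant coefficients, when the undirected interaction graph switches and is only known to be uniformly jointly connected. Each of $N$ nodes holds one equation in $m$ unknowns. If one node is distinguished and knows $N$, then $m$ states suffice. We give a first-order flow, with no step size to tune, that converges exponentially under every such switching signal. If no node is distinguished, the number of states must grow linearly with $N$, even when all nodes know $N$. For equations whose rows are coordinate vectors and whose normal matrix has condition number at most $1+\varepsilon$, the least possible order lies between $\varepsilon N/(6m^3)$ and $2\varepsilon N+m$. The lower bound allows arbitrary dependence of the coefficients on the local rows, and it assumes only that the outputs converge. In particular, no leaderless linear redesign of bounded order makes the Arrow-Hurwicz-Uzawa flow exact under all such switching. Discrete-time counterparts are also established.
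\end{abstract}

Keywords: Distributed Algorithms; Linear Equations; Least Squares; Switching Networks; Lower Bounds.

\section{Introduction}

Linear equations whose rows are spread over a network are a basic model for distributed estimation and computation; see the monograph \cite{wangshi}. When the equations are consistent, changes in the network cause little difficulty. The algorithms of \cite{mou,shi} are linear, keep one vector of the size of the unknown at each node, and converge over jointly connected switching graphs without any knowledge of the switching.

Inconsistent equations are harder. Liu, Lageman, Anderson and Shi \cite{liu} studied the Arrow-Hurwicz-Uzawa (A-H-U) flow \cite{arrow} as a least squares solver. They observed that its dual equilibria depend on the graph, so that switching produces a persistent oscillation, and their simulations showed only approximate solutions under fast switching. The augmented flows of \cite{wangelia,gharesifard} have the same graph-dependent equilibria.

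The known remedies each have a cost. Diminishing gains \cite{liulou} lose the exponential rate. Gradient tracking \cite{nedic} and related methods \cite{sundararajan} are exact and exponential, but their guarantees need gains matched to the connectivity of the switching signal. Averaging the normal equations \cite{xiao} transmits matrices, and state expansion \cite{mou} scales poorly with the network. The lack of a least squares counterpart of \cite{mou} is discussed in \cite[Section 6.4]{liumorse}. A solver without small step sizes was found for fixed graphs in \cite{wangzhou}, where time-varying graphs are left as future work.

This raises the question of whether any linear flow of modest order is an exact least squares solver on all jointly connected networks. We answer it for undirected networks, and the answer depends on whether the network has a leader.
\begin{itemize}
\item With one distinguished node that knows $N$, a flow of the least conceivable order $m$ is exact and exponentially convergent under every uniformly jointly connected signal. Nodes exchange only their estimates. The flow is a weighted consensus in which the leader has a negative definite weight.
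\item Without a leader, the minimal order is $\Theta(\varepsilon N)$ for fixed $m$ and large $\varepsilon N$, already on problems of condition number at most $1+\varepsilon$. The lower bound covers all leaderless linear flows, with no structural or internal stability assumption.
\item When nodes hold blocks of equations, a leaderless linear flow that works for all network sizes exists if and only if every possible block has full column rank.
\end{itemize}

Section \ref{sec:2} defines the class of flows and relates it to earlier work. Section \ref{sec:3} contains the two main theorems and their proofs. Section \ref{sec:4} treats discrete time. Section \ref{sec:5} discusses blocks of equations, nonquadratic costs and the knowledge of $N$, and Section \ref{sec:6} concludes.

\section{Problem Definition}\label{sec:2}

\subsection{Linear Equation}
Let $\Hb\in\R^{N\times m}$ have rank $m\ge2$ and rows $\hb_1^\top,\dots,\hb_N^\top$, and let $\zb\in\R^N$. Node $i$ knows $\hb_i$ and $z_i$. Every node is to compute
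\[
\yb^\ast=(\Hb^\top\Hb)^{-1}\Hb^\top\zb,
\]
the least squares solution of $\zb=\Hb\yb$. We assume that a common bound on the rows is known, and scale so that $\|\hb_i\|\le1$. The smallest eigenvalue of $\Hb^\top\Hb$ is denoted by $\sigma$. The nodes need not know it.

\subsection{Network}
The graph $\mathcal{G}(t)$ on the nodes $1,\dots,N$ is undirected and piecewise constant. Its edge set is $\mathcal{E}(t)$, and $\mathcal{N}_i(t)$ is the set of neighbors of $i$. The signal is \emph{uniformly jointly connected} if there are $T,T_0>0$ such that, in every interval of length $T$, the edges present for a total time of at least $T_0$ form a connected graph. These constants are unknown to the designer.

\subsection{Distributed Flows}
A \emph{linear flow of order $d$} gives node $i$ a state $\xi_i\in\R^d$ and an output $\xb_i\in\R^m$, with
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\xi_i&=\mathbf{F}(a_i)\xi_i+\sum_{j\in\mathcal{N}_i(t)}\big[\mathbf{G}(a_i,a_j)\xi_i+\mathbf{G}'(a_i,a_j)\xi_j\big],\\
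\xi_i(0)&=\mathbf{S}(a_i)z_i,\qquad \xb_i=\mathbf{C}(a_i)\xi_i .
\end{aligned}
\end{equation}
Here $a_i$ is the \emph{type} of node $i$. In a \emph{leaderless} flow, $a_i=\hb_i$. In a flow \emph{with a leader}, $a_i$ also records whether $i=1$. The coefficients are arbitrary functions of the types, and may depend on $N$, on $m$, and on the class of matrices for which the flow is designed.

A flow driven by $z_i$ as an input fits (\ref{eq:flow}) once $z_i$ is stored as one more, constant, state. A flow that allows arbitrary initial values can be started at zero.

We say that the flow \emph{solves} $\Hb$ if $\xb_i(t)\to\yb^\ast$ for all $i$, for every $\zb$ and every uniformly jointly connected signal. Nothing is required of the rate or of the internal states. Since $\yb^\ast$ ranges over $\R^m$, such a flow has $d\ge m$.

\subsection{Discussions}
\subsubsection{Relation to the A-H-U Flow}
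With $\Lb(t)$ the Laplacian of $\mathcal{G}(t)$ and $U(\xb)=\frac12\sum_i(\hb_i^\top\xb_i-z_i)^2$, the flow of \cite{liu} is
\[
\dot\xb=-(\Lb(t)\otimes\Ib_m)\mathbf{v}-\nabla U(\xb),\qquad \dot{\mathbf{v}}=(\Lb(t)\otimes\Ib_m)\xb .
\]
It is a leaderless flow of order $2m+1$. The same holds for the flows of \cite{wangelia,gharesifard} and for continuous-time gradient tracking with a constant gain. Time-varying gains are outside the class (\ref{eq:flow}). So is the method of \cite{xiao}, whose output involves inverting a state matrix.

\subsubsection{Relation to Other Constructions and Bounds}
Our positive results use flows of the zero-gradient-sum form of Lu and Tang \cite{lutang}, which requires positive definite local Hessians. We replace them by an indefinite family of weights. Writing each local cost as a quadratic minus a convex function is familiar from Toland duality \cite{toland}, incremental majorization \cite{mairal} and delay-tolerant master-worker methods \cite{mishchenko}. Here the leader has no direct access to the other nodes.

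Limits of anonymous computation with finite memory were studied in \cite{hendrickx}, and a lower bound on the time needed for averaging was proved in \cite{olshevsky}. We know of no earlier lower bound on the order of a least squares flow. Our proof borrows the correspondence between two-fold covers and signs from \cite{bilu}, and standard facts on irreducible matrix semigroups from \cite{radjavi}.

\section{Continuous Flows}\label{sec:3}

\subsection{Convergence Result with a Leader}
Consider the flow
\begin{equation}\label{eq:mass}
\Mb_i\dot\xb_i=\sum_{j\in\mathcal{N}_i(t)}(\xb_j-\xb_i),\qquad i=1,\dots,N,
\end{equation}
with the weights and initial values
\begin{equation}\label{eq:leader}
\begin{gathered}
\Mb_1=-2(N-1)\Ib_m-\hb_1\hb_1^\top,\qquad \Mb_i=2\Ib_m-\hb_i\hb_i^\top\quad(i\ge2),\\
\xb_i(0)=-z_i\Mb_i^{-1}\hb_i\quad(i\ge1).
\end{gathered}
\end{equation}
It has order $m$, and only node $1$ uses $N$. That node moves \emph{away} from its neighbors. Define
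\[
\mathcal{V}=\|\Hb(\xb_1-\yb^\ast)\|^2+\sum_{i\ge2}(\xb_i-\xb_1)^\top\Mb_i(\xb_i-\xb_1),
\qquad \Theta=\frac{2N}{T_0}+16N^2T .
\]

\begin{thm}\label{thm:1}
The flow (\ref{eq:mass})--(\ref{eq:leader}) solves every $\Hb$ of rank $m$. For each uniformly jointly connected signal and all $t\ge0$,
\[
\mathcal{V}(t+T)\le\Big(1-\frac{\sigma}{3N^2\Theta}\Big)\mathcal{V}(t),
\]
and all $\xb_i(t)$ converge to $\yb^\ast$ exponentially.
\end{thm}

The proof uses a standard window estimate.

\begin{lem}\label{lem:1}
Suppose $\|\dot\xb_i\|\le\beta\sum_{j\in\mathcal{N}_i(t)}\|\xb_j-\xb_i\|$ for all $i$. Let
\[
\mathcal{D}=\int_t^{t+T}\sum_{\{i,j\}\in\mathcal{E}(t')}\|\xb_i(t')-\xb_j(t')\|^2\,dt' .
\]
Then $\max_{i,j}\|\xb_i(t)-\xb_j(t)\|^2\le(2N/T_0+16\beta^2N^2T)\mathcal{D}$.
\end{lem}
\noindent{\em Proof.}
By the Cauchy-Schwarz inequality, the lengths of the $N$ trajectories over the window sum to at most $\beta N\sqrt{2T\mathcal{D}}$. Suppose an edge $e$ is present for time at least $T_0$ and contributes $\mathcal{D}_e$ to $\mathcal{D}$. At some instant of the window, the states at its ends are within $\sqrt{\mathcal{D}_e/T_0}$ of each other. Summing along a simple path of such edges gives
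\[
\|\xb_i(t)-\xb_j(t)\|\le\sqrt{N\mathcal{D}/T_0}+2\beta N\sqrt{2T\mathcal{D}},
\]
and squaring proves the lemma. \hfill$\square$

\medskip
\noindent{\em Proof of Theorem \ref{thm:1}.}
We have $\sum_i\Mb_i=-\Hb^\top\Hb$, and $\sum_i\Mb_i\xb_i$ keeps its initial value $-\Hb^\top\zb$. Hence the errors $\delta_i=\xb_i-\yb^\ast$ satisfy $\sum_i\Mb_i\delta_i=0$. With $\eta_i=\xb_i-\xb_1$, this reads
\begin{equation}\label{eq:constraint}
\sum_{i\ge2}\Mb_i\eta_i=\Hb^\top\Hb\delta_1 .
\end{equation}
Substituting $\delta_i=\eta_i+\delta_1$ and using (\ref{eq:constraint}), we obtain
\begin{equation}\label{eq:identity}
\sum_i\delta_i^\top\Mb_i\delta_i=\sum_{i\ge2}\eta_i^\top\Mb_i\eta_i+2\|\Hb\delta_1\|^2-\|\Hb\delta_1\|^2=\mathcal{V}.
\end{equation}
The indefinite form on the left is therefore positive definite on the subspace where the errors live. Differentiating it gives $\dot{\mathcal{V}}=-2\sum_{\{i,j\}\in\mathcal{E}(t)}\|\xb_i-\xb_j\|^2$, so $\mathcal{V}(t+T)=\mathcal{V}(t)-2\mathcal{D}$.

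For $i\ge2$ we have $\Ib_m\preceq\Mb_i\preceq2\Ib_m$. By (\ref{eq:constraint}) and $\sigma\le N$,
\begin{equation}\label{eq:upper}
\mathcal{V}\le\Big(\frac{4N^2}{\sigma}+2N\Big)\max_i\|\eta_i\|^2\le\frac{6N^2}{\sigma}\max_i\|\eta_i\|^2 .
\end{equation}
Since $\|\Mb_i^{-1}\|\le1$ for all $i$, Lemma \ref{lem:1} applies with $\beta=1$. It gives $\mathcal{V}(t)\le6N^2\Theta\mathcal{D}/\sigma$, and the theorem follows. \hfill$\square$

\subsection{Minimal Order without a Leader}
For $0<\varepsilon\le1$, let $\mathcal{H}(N,m,\varepsilon)$ be the set of $N\times m$ matrices $\Hb$ whose rows are standard unit vectors and for which
\[
\lambda_{\max}(\Hb^\top\Hb)\le(1+\varepsilon)\lambda_{\min}(\Hb^\top\Hb).
\]
For these matrices, each entry of $\yb^\ast$ is simply the mean of the $z_i$ over one of $m$ groups of nearly equal size.

\begin{thm}\label{thm:2}
Let $m\ge2$ and $0<\varepsilon\le1$.
\begin{enumerate}[(i)]
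\item If $d\le\varepsilon N/(6m^3)$, then no leaderless linear flow of order $d$ solves every $\Hb\in\mathcal{H}(N,m,\varepsilon)$. Convergence to $\yb^\ast$ fails for some $\Hb$ in this class, some $\zb$, and some uniformly jointly connected signal that is eventually periodic, switches only at integer times, and uses only matchings.
\item There is a leaderless linear flow of order at most $2\varepsilon N+m$ that solves every $\Hb\in\mathcal{H}(N,m,\varepsilon)$.
\end{enumerate}
\end{thm}

Part (i) follows from a more general statement. In it, a node may hold a block of equations, its type is the coefficient matrix of that block, and $z_i$ is a vector.

\begin{prop}\label{prop:1}
Let $\Hb_0,\dots,\Hb_r$ be distinct matrices with $m$ columns, with $\ker\Hb_0\ne0$ and $\bigcap_{\tau=0}^r\ker\Hb_\tau=0$. Put $D=(r+1)d$. Let $\mathcal{I}$ be a set of $2D+1$ integers $n$, each satisfying
\[
n\ge6D+4,\qquad N-rn\ge6D+4 .
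\]
In network $n$, let $n$ nodes hold $\Hb_\tau$ for each $\tau=1,\dots,r$, and let the other $N-rn$ nodes hold $\Hb_0$. Then every leaderless linear flow of order $d$ fails to converge to the least squares solution for some $n\in\mathcal{I}$, some $\zb$, and some signal of the kind described in Theorem \ref{thm:2}.(i).
\end{prop}

\noindent{\em Proof of Theorem \ref{thm:2}.}
\emph{(i).} Apply Proposition \ref{prop:1} to the $m$ unit rows, so that $r=m-1$ and $D=md\ge2$. Take $\mathcal{I}=\{\lfloor N/m\rfloor-j:0\le j\le2D\}$. Since $N/m\ge6mD/\varepsilon$, each $n\in\mathcal{I}$ satisfies
\[
n\ge N/m-3D\ge4mD/\varepsilon\ge6D+4,\qquad 0\le N-mn\le3mD\le\varepsilon n .
\]
Thus $n\le N-rn\le(1+\varepsilon)n$. The hypotheses of the proposition hold, and all these networks belong to the class.

\emph{(ii).} Suppose all $\Mb_i$ in (\ref{eq:mass}) are positive definite. Then $\bar\xb=(\sum_i\Mb_i)^{-1}\sum_i\Mb_i\xb_i$ is constant. The function $\sum_i(\xb_i-\bar\xb)^\top\Mb_i(\xb_i-\bar\xb)$ drops by $2\mathcal{D}$ over a window and is at most a constant times $\max_{i,j}\|\xb_i-\xb_j\|^2$. By Lemma \ref{lem:1}, all $\xb_i$ converge to $\bar\xb$.

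In particular, with $\Mb_i=\hb_i\hb_i^\top+(j/N)\Ib_m$ and $\Mb_i\xb_i(0)=z_i\hb_i$, the limit is $(\Hb^\top\Hb+j\Ib_m)^{-1}\Hb^\top\zb$. For $\Hb$ in the class, the eigenvalues of $\Hb^\top\Hb$ are integers between $N/(m(1+\varepsilon))$ and $(1+\varepsilon)N/m$. There are $k\le2\varepsilon N/m+1$ such integers $\mu$. Cauchy matrices are nonsingular, so there are $\alpha_1,\dots,\alpha_k$ with $\sum_j\alpha_j/(\mu+j)=1/\mu$ for all of them. Run the flows for $j=1,\dots,k$ in parallel and combine their outputs with the coefficients $\alpha_j$. The resulting flow has order $km$ and converges to $\yb^\ast$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:1}}
Suppose the flow converges to the least squares solution in all the stated cases. We call the nodes of type $0$ \emph{relays}, because their equations say nothing about the directions in $\ker\Hb_0$.

The idea is as follows. Exactness forces a conserved quantity to which relays contribute nothing at equilibrium. A relay can therefore acquire the consensus value at no cost, and switching can use it to move the conserved quantity in a destabilizing direction. Steps 1--3 find this quantity, Step 4 derives stability from convergence, and Steps 5--7 show that the two are incompatible.

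We write $\rho$ for the spectral radius. If $\tr X^k$ is bounded in $k$, then $\rho(X)\le1$, and if $\tr X^k\to0$, then $\rho(X)<1$. Both facts follow by locating the poles of $\sum_k\zeta^k\tr X^k$.

\medskip
\noindent{\bf Step 1. Sampling and minimal realization.}
Let $V_\tau$ be the state space of type $\tau$, and let $V=\bigoplus_\tau V_\tau$, with projections $P_\tau$. Put $P=P_0$ and $Q=I-P$.

A \emph{step} is the transition matrix over one unit of time during which the graph is a matching, possibly empty, each of whose edges joins a relay to a non-relay. In a step, an unmatched node of type $\tau$ is multiplied by an invertible matrix $A_\tau$. A matched pair of types $0$ and $\tau$ is multiplied by an invertible matrix $J_\tau$ on $V_0\oplus V_\tau$. Define operators on $V$ by
\[
A=\bigoplus_\tau A_\tau,\qquad Y_\tau=J_\tau-(A_0\oplus A_\tau)\quad(\tau\ge1),
\]
where $Y_\tau$ is extended by zero.

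A \emph{word} is a product of steps. It is \emph{elementary} if each of its steps has at most one edge. A \emph{relabeling} is a permutation of the nodes that preserves types. Since the flow is leaderless, conjugating a step by a relabeling gives a step.

Consider any network with $p$ nodes of each type $\tau\ge1$ and $q$ relays. For a network state $\xi$, let $\Sigma\xi=\sum_i\xi_i\in V$. For $v\in V$, let $\Delta v$ be the state in which every node of type $\tau$ holds $P_\tau v$. Then
\[
\Sigma\Delta=\Lambda:=pQ+qP .
\]
We write $\Lambda_n$ for $\Lambda$ when $(p,q)=(n,N-rn)$. For a step $w$,
\begin{equation}\label{eq:sum}
\Sigma w\xi=A\Sigma\xi+\sum_{\{i,j\}}Y_{\tau(i,j)}(\xi_i+\xi_j),
\end{equation}
where the sum is over the edges of $w$, and $\tau(i,j)$ is the type of the non-relay end.

Fix a unit vector $\ub\in\ker\Hb_0$. In network $n$, give the data $z_i=\Hb_\tau\ub$ to one node of each type $\tau\ge1$, and zero data to all other nodes. The least squares solution is $\ub/n$. The initial state $\xi^0$ has a sum $s=\Sigma\xi^0$ that does not depend on $n$. From now on, the \emph{output} of node $i$ means the scalar $\ub^\top\xb_i=\gamma(\xi_i)$, where $\gamma$ is a linear functional on $V$. All outputs tend to $1/n$.

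Let $\mathcal{A}$ be the algebra generated by the $P_\tau$, $A$ and the $Y_\tau$. Replace $V$ by $\mathcal{A}s$, and then by its quotient by $\{v:\gamma\mathcal{A}v=0\}$. Both subspaces are $\mathcal{A}$-invariant, so they split according to type and are preserved by the $A_\tau$ and $J_\tau$. These maps remain invertible, the outputs are unchanged, and $1\le\dim V\le D$.

A \emph{chain} of length $\ell$ is a composable product of $\ell$ maps between the spaces $V_\tau$, each of which is some $A_\tau$ or one of the four blocks of some $J_\tau$. The $P_\tau$ are the chains of length zero. Chains span $\mathcal{A}$. The span of the vectors $\Gamma s$, over chains $\Gamma$ of length at most $\ell$, grows strictly with $\ell$ until it stabilizes. The same holds for the functionals $\gamma\Gamma$. Hence:

\smallskip
{\bf C1.} The vectors $\Gamma s$, for chains of length less than $D$, span $V$. If $\gamma\Gamma v=0$ for all chains of length less than $D$, then $v=0$.

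\smallskip
A chain of length $\ell$ can be \emph{executed} by an elementary word of $\ell$ steps. In each step, the node carrying the current vector either stays unmatched or is matched with a node that is still in state zero. In the second case, one of the two becomes the next carrier. All other nodes stay unmatched. At most $\ell$ zero nodes are used.

\medskip
\noindent{\bf Step 2. Reachable and settled states.}
Let $R_n$ be the span of all states obtained from $\xi^0$ by words and relabelings in network $n$. Let $U_0$ be the smallest $A$-invariant subspace of $V$ containing $s$ and the ranges of the $Y_\tau$. We claim that
\begin{equation}\label{eq:reach}
R_n=\Sigma^{-1}(U_0).
\end{equation}
The inclusion $\subset$ follows from (\ref{eq:sum}). For the converse, execute a chain $\Gamma$ of length less than $D$ from $\xi^0$. This places $\Gamma s$ at a node $i$, while some node $i'$ of the same type remains at zero. Subtract the state with $i$ and $i'$ exchanged. The result has $\Gamma s$ at $i$, $-\Gamma s$ at $i'$, and zero elsewhere. By {\bf C1} and relabeling, such states span $\ker\Sigma$, so $\ker\Sigma\subset R_n$.

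Applying one-edge steps to $\ker\Sigma$ and using (\ref{eq:sum}) shows that $\Sigma R_n$ contains the ranges of the $Y_\tau$. It also contains $s$, and the empty step shows that it is $A$-invariant. This proves (\ref{eq:reach}).

Call a state \emph{settled} if there is a number $x$ such that all outputs equal $x$, both initially and after every elementary word. Let $K$ be the subspace of those $e\in V$ for which $Y_\tau A^ke=0$ for all $\tau\ge1$ and $k\ge0$, and for which $\gamma P_\tau A^ke$ has one and the same value $x(e)$ for all $\tau,k\ge0$. Then $K$ is $A$-invariant, and every step maps $\Delta e$ to $\Delta Ae$ for $e\in K$.

\smallskip
{\bf C2.} Every settled state of network $n$ is of the form $\Delta e$ with $e\in K$.

\smallskip
Indeed, let $\xi$ be settled and exchange two nodes $i,i'$ of the same type. The new state is settled with the same value. The difference of the two states has $v=\xi_i-\xi_{i'}$ at $i$, $-v$ at $i'$, and zero elsewhere, and its outputs vanish after every elementary word. Executing chains from $i$ without using $i'$ gives $v=0$ by {\bf C1}. Thus $\xi=\Delta e$ for some $e$. After a one-edge step the state is still settled, so it again has this form. The unmatched nodes show that it equals $\Delta Ae$, and the matched pair shows that $Y_\tau e=0$. Iterating proves {\bf C2}.

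Now define the $A$-invariant subspaces
\[
E_n=\{e\in K:\Lambda_ne\in U_0\},\qquad E=\sum_{n\in\mathcal{I}}E_n,\qquad U=U_0+PE+QE .
\]
Some set of at most $D$ of the $E_n$ already spans $E$. Let $\mathcal{I}'$ consist of the remaining indices, so that $|\mathcal{I}'|\ge D+1$. If $n\ne n'$, then $P$ and $Q$ are linear combinations of $\Lambda_n$ and $\Lambda_{n'}$. Hence, for $e\in E_{n'}$, both $Pe$ and $Qe$ lie in $U_0+\Lambda_nE$. For $n\in\mathcal{I}'$ it follows that $U=U_0+\Lambda_nE$, and so
\begin{equation}\label{eq:Sn}
S_n:=\Sigma^{-1}(U)=R_n+\Delta E .
\end{equation}
This space is invariant under steps and relabelings. If a state in $S_n$ is settled, then so is its summand in $R_n$, which lies in $\Delta E_n$ by {\bf C2} and (\ref{eq:reach}). Thus every settled state in $S_n$ belongs to $\Delta E$.

\medskip
\noindent{\bf Step 3. A conserved quantity that ignores the relays.}
Call a linear functional $c$ on $U$ a \emph{charge} if $cA=c$ on $U$ and $cY_\tau=0$ for all $\tau$.

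Let $n\in\mathcal{I}'$ and $\xi\in S_n$. Consider an eventually periodic sequence of steps whose edges over one period connect the network. Along it, all outputs converge to a number $\lambda_n(\xi)$ that does not depend on the sequence. For the states spanning $R_n$ this is our assumption, and the number is $1/n$. For $\Delta e$ the number is $x(e)$. The general case follows from (\ref{eq:Sn}) by linearity.

The functional $\lambda_n$ is unchanged by steps and relabelings. It vanishes on $\ker\Sigma$, since that space is spanned by states whose sign is reversed by a relabeling. Hence $\lambda_n=c_n\Sigma$ for a functional $c_n$ on $U$. By (\ref{eq:sum}), applied to the empty step and to one-edge steps, $c_n$ is a charge. Moreover,
\begin{equation}\label{eq:cn}
c_n(s)=1/n,\qquad c_n(\Lambda_ne)=x(e)\quad(e\in E).
\end{equation}

\smallskip
{\bf C3.} There is a nonzero charge $c$ with $c(Pe)=0$ for all $e\in E$.

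\smallskip
To see this, let $\bar U$ be the quotient of $U$ by the common kernel of all charges, and denote classes by $[\cdot]$. Its dimension $k$ satisfies $1\le k\le D$. If {\bf C3} fails, the map $e\mapsto[Pe]$ from $E$ to $\bar U$ is onto. Let $\Phi$ be a linear right inverse, and put $Zv=[Q\Phi v]$. With $\nu_n=(N-rn)/n$, the second identity in (\ref{eq:cn}) gives
\[
nc_n(Z+\nu_nI)=x\Phi .
\]
Evaluate both sides at $\adj(Z+\nu_nI)[s]$ and use $nc_n(s)=1$. This shows that
\[
\det(Z+\nu I)=x\Phi\adj(Z+\nu I)[s]
\]
at the distinct values $\nu=\nu_n$, $n\in\mathcal{I}'$, of which there are at least $D+1$. The left side is monic of degree $k\le D$ in $\nu$, while the right side has degree less than $k$. This is impossible, so {\bf C3} holds.

\medskip
\noindent{\bf Step 4. Stability.}
Fix $n\in\mathcal{I}'$ for the rest of the proof, and let $\mathcal{F}=S_n/\Delta E$. Steps and relabelings act invertibly on $\mathcal{F}$. Since $\Lambda_n$ is invertible, $\ker\Sigma$ embeds in $\mathcal{F}$. The errors $\gamma(\xi_i)-\lambda_n(\xi)$ are well defined on $\mathcal{F}$. By the end of Step 2, each nonzero class shows a nonzero error at some time along some elementary word.

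For an elementary word $h$, let $O_h\subset\mathcal{F}$ be the subspace of classes whose errors vanish at all times along $h$. If $0\ne\xi\in O_h$, then $h\xi\ne0$, so a suitable continuation of $h$ makes $O_h$ strictly smaller. Hence there is an $h$ with $O_h=0$. By appending steps, we may assume that its edges connect the network.

Let $w$ be any word, and repeat $h$ followed by $w$ periodically. The errors tend to zero, and $O_h=0$, so $(wh)^k\xi\to0$ for every $\xi\in\mathcal{F}$. Thus $\rho(wh)<1$ on $\mathcal{F}$.

\smallskip
{\bf C4.} Every product of steps and relabelings has spectral radius at most $1$ on $\mathcal{F}$.

\smallskip
Indeed, $h$ is invertible, so the Cayley-Hamilton theorem gives a finite expansion $I=\sum_{j\ge1}\alpha_jh^j$ on $\mathcal{F}$. For a word $w$,
\[
|\tr w^k|\le\sum_j|\alpha_j|\,|\tr(w^kh^j)|\le\dim\mathcal{F}\sum_j|\alpha_j| .
\]
Hence $\rho(w)\le1$. Finally, any product of steps and relabelings has a power that is a word.

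Next consider the random step that is empty with probability $1/2$, and otherwise has a single edge, chosen uniformly among all pairs of a relay and a non-relay. Let $\mathcal{B}$ be its expectation. We show that $\rho(\mathcal{B})<1$ on $\mathcal{F}$.

The powers $h^k$ tend to zero. Expand them in a fixed basis of words for the span of all words. By {\bf C4}, $\tr(wh^kw')\to0$ uniformly over all words $w,w'$. For fixed $k$, a product of $\ell$ independent random steps contains $h^k$ as a consecutive block with probability tending to one as $\ell\to\infty$. All the traces are bounded by $\dim\mathcal{F}$, so $\tr\mathcal{B}^\ell\to0$, as required.

For general $(p,q)$, define
\[
Y=\frac1{2r}\sum_{\tau\ge1}Y_\tau,\qquad B=A+\Lambda^{-1}Y .
\]
In the random step, a given non-relay is matched with probability $1/(2rp)$. A given relay is matched to type $\tau$ with probability $1/(2rq)$. Therefore $\mathcal{B}\Delta=\Delta B$. Likewise, on states in $\ker\Sigma$ that vanish at the relays, $\mathcal{B}$ acts node by node as $QBQ$, which preserves each $V_\tau$. The subspaces $E\subset\Lambda^{-1}U$ are $B$-invariant. Since $\rho(\mathcal{B})<1$ on $\mathcal{F}$, the following two statements hold for $(p,q)=(n,N-rn)$:

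\smallskip
{\bf C5.} $I-QBQ$ is invertible on $V$.

{\bf C6.} $I-B$ is invertible on $\Lambda^{-1}U/E$.

\smallskip
They also hold for some small pair $(p,q)$. The determinant in {\bf C5} is a polynomial in $1/p$ of degree at most $D$. Statement {\bf C6} says that
\[
(v,e)\mapsto(I-A-Y\Lambda^{-1})v+\Lambda e
\]
maps $U\oplus E$ onto $U$. In fixed bases, the entries of this map are linear combinations of $1,p,q,1/p,1/q$. Choose a maximal minor that is nonzero at $(n,N-rn)$, and multiply it by the first determinant and by $p^{2D}q^D$. The result is a nonzero polynomial of degree at most $3D$ in each variable. We may therefore fix integers
\[
1\le p,q\le3D+1
\]
for which {\bf C5} and {\bf C6} hold. From now on, $\Lambda$ and $B$ refer to this pair.

\medskip
\noindent{\bf Step 5. An eigenvalue equal to one.}
Let $\Pi$ be the spectral projection of $B$ for the eigenvalue $1$. It can be written as a real polynomial in $B$ that takes the value $1$ at $1$. By {\bf C6}, $\Pi$ maps $\Lambda^{-1}U$ into $E$.

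Let $c$ be the charge from {\bf C3}. On $\Lambda^{-1}U$ we have $c\Lambda B=c\Lambda$, and so $c\Lambda\Pi=c\Lambda$. Since $c\ne0$, the restriction $\varphi$ of $c\Lambda$ to $E$ is nonzero. By {\bf C3}, $\varphi(e)=p\,c(Qe)$.

Let $\theta$ be any real polynomial with $\theta(1)=1$, and put
\[
X=\Pi\,\theta(A)Q .
\]
Because $\theta(A)QE\subset QE\subset\Lambda^{-1}U$, the operator $X$ maps $E$ into itself. For $e\in E$,
\[
\varphi(Xe)=c\Lambda\theta(A)Qe=p\,c(Qe)=\varphi(e).
\]
We conclude:

\smallskip
{\bf C7.} For every such $\theta$, the operator $X$ has the eigenvalue $1$.

\medskip
\noindent{\bf Step 6. Operations that switching can perform.}
Consider a small network with $q$ relays and $p+1$ nodes of each type $\tau\ge1$. Call one node of each type $\tau\ge1$ a \emph{spare}. Two disjoint copies of the small network fit into network $n$, because $2(3D+2)=6D+4$.

The states equal to $\xi$ on the first copy, $-\xi$ on the second, and zero elsewhere lie in $\ker\Sigma$. Performing the same step or relabeling in both copies applies it to $\xi$. Exchanging a node with its twin in the other copy changes the sign of that node's state. By {\bf C4}, every product of steps, relabelings and sign changes of nodes in the small network has spectral radius at most $1$.

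Let $\mathcal{C}$ be the convex hull of these products. It is a semigroup with bounded traces, so all its elements have spectral radius at most $1$. Averaging the identity with a sign change shows that $\mathcal{C}$ contains the operation of \emph{erasing} any set of nodes, that is, setting their states to zero.

Let $\iota v$ be the state with zero at the spares and $P_\tau v$ at every other node of type $\tau$. Define
\[
\mathcal{S}=\{G\in\mathcal{A}:\ G'\iota=\iota G\text{ for some }G'\in\mathcal{C}\}.
\]
This is a convex semigroup whose elements have spectral radius at most $1$. It contains $I$ and the $P_\tau$, by erasure, and $A$, by the empty step. It contains $A+\Lambda^{-1}Y_\tau$, by averaging over the edges between a relay and a non-spare node of type $\tau$. Hence $B\in\mathcal{S}$, and $\mathcal{S}$ spans $\mathcal{A}$.

If $\Gamma$ is a chain of length $\ell$ from $V_0$ to $V_0$, then also
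\begin{equation}\label{eq:gadget}
A^\ell Q\pm\Gamma/q\in\mathcal{S}.
\end{equation}
To realize this, erase all relays but one. Execute $\Gamma$ using only that relay and the spares, erasing after each match the node that is not the next carrier. Change the sign of the relay if required, and average over all permutations of the relays. The other non-relays stay unmatched during these $\ell$ steps, which gives the term $A^\ell Q$.

Choose chains $\Gamma_1,\dots,\Gamma_k$ that span $P\mathcal{A}P$, with lengths $\ell_1,\dots,\ell_k$, and set $\theta(\zeta)=k^{-1}\sum_j\zeta^{\ell_j}$. By (\ref{eq:gadget}) and convexity:

\smallskip
{\bf C8.} $\theta(A)Q+\Gamma\in\mathcal{S}$ for every sufficiently small $\Gamma\in P\mathcal{A}P$.

\medskip
\noindent{\bf Step 7. The contradiction.}
Take a composition series of the complexification of $V$ as an $\mathcal{A}$-module. By {\bf C7}, with the $\theta$ just chosen, $X$ has the eigenvalue $1$ on one of the irreducible factors. All operators now act on that factor. Statement {\bf C5} and the bounds on spectral radii remain valid there.

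By Burnside's theorem \cite{radjavi}, an irreducible algebra of complex matrices is the full matrix algebra. So $\mathcal{S}$ contains a basis $G_1,G_2,\dots$ of all operators on the factor. The numbers $\tr(GG_j)$ are bounded for $G\in\mathcal{S}$, and the trace form is nondegenerate. Hence $\mathcal{S}$ is bounded, and its closure $\bar{\mathcal{S}}$ is a compact convex semigroup.

The averages of the powers of a power-bounded matrix converge to its spectral projection at $1$, and the matrix acts as the identity on the range of that projection. Applying this to $B$ gives $\Pi\in\bar{\mathcal{S}}$ and $B\Pi=\Pi B=\Pi$. Then $X\in\bar{\mathcal{S}}$. Applying it to $X$ gives a nonzero projection $\Omega\in\bar{\mathcal{S}}$ with $X\Omega=\Omega X=\Omega$.

By {\bf C8}, for small $\Gamma\in P\mathcal{A}P$ both operators
\[
\Omega\Pi\big(\theta(A)Q\pm\Gamma\big)\Omega=\Omega\pm\Omega\Pi\Gamma\Omega
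\]
belong to $\bar{\mathcal{S}}$. They have rank at most $\rank\Omega$ and spectral radius at most $1$, so
\[
|\rank\Omega\pm\tr(\Omega\Pi\Gamma)|\le\rank\Omega .
\]
Both signs can hold only if $\tr(\Omega\Pi\Gamma)=0$. Put $R=\Omega\Pi$. Since $\mathcal{A}$ spans all operators on the factor, we obtain $PRP=0$.

From $\Omega=X\Omega$ we get $\Pi\Omega=\Omega$. Therefore $BR=RB=R$ and $R\Omega=\Omega\ne0$. Now $PRP=0$ means $RP=QRP$, so
\[
(QBQ)RP=QBRP=QRP=RP .
\]
By {\bf C5}, $RP=0$. Then $R=RQ$, so $R(QBQ)=RBQ=RQ=R$. Using {\bf C5} again gives $R=0$, which contradicts $R\Omega\ne0$. This proves Proposition \ref{prop:1}. \hfill$\square$

\section{Discrete-time Algorithms}\label{sec:4}
Let $\mathcal{G}(k)$, $k=0,1,\dots$, be undirected graphs such that the union of any $T$ consecutive ones is connected. Give each edge the weight $\omega_{ij}(k)=1/(2\max\{|\mathcal{N}_i(k)|,|\mathcal{N}_j(k)|\})$. With $\Mb_i$ and $\xb_i(0)$ as in (\ref{eq:leader}), consider
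\begin{equation}\label{eq:discrete}
\xb_i(k+1)=\xb_i(k)+\Mb_i^{-1}\sum_{j\in\mathcal{N}_i(k)}\omega_{ij}(k)\big(\xb_j(k)-\xb_i(k)\big).
\end{equation}

\begin{thm}\label{thm:3}
\begin{enumerate}[(i)]
\item Along (\ref{eq:discrete}), all $\xb_i(k)$ converge exponentially to $\yb^\ast$. With $\Theta=2N+16N^2T$,
\[
\mathcal{V}(k+T)\le\Big(1-\frac{\sigma}{12N^3\Theta}\Big)\mathcal{V}(k).
\]
\item Theorem \ref{thm:2}.(i) and Proposition \ref{prop:1} hold for every stationary leaderless linear iteration of order $d$ whose update matrices for an isolated node and for an isolated pair of neighbors are nonsingular.
\end{enumerate}
\end{thm}
\noindent{\em Proof.}
\emph{(i).} The sum $\sum_i\Mb_i\xb_i$ is again conserved, so (\ref{eq:identity}) and (\ref{eq:upper}) hold. Let $\mathcal{L}$ be the Kronecker product of the weighted Laplacian at time $k$ with $\Ib_m$, and let $\Mb$ be the block diagonal matrix of the $\Mb_i$. The weighted degrees are at most $1/2$, so $0\preceq\mathcal{L}\preceq\Ib$. Also $\Mb^{-1}\preceq\Ib$. Writing $\delta$ for the stacked errors,
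\[
\mathcal{V}(k+1)-\mathcal{V}(k)=-2\delta^\top\mathcal{L}\delta+\delta^\top\mathcal{L}\Mb^{-1}\mathcal{L}\delta\le-\delta^\top\mathcal{L}\delta .
\]
Lemma \ref{lem:1} holds with sums in place of integrals and with $T_0=\beta=1$. Since $\omega_{ij}\ge1/(2N)$, the function $\mathcal{V}$ drops by at least $\mathcal{D}/(2N)$ over a window. Combining this with (\ref{eq:upper}) gives the claim.

\emph{(ii).} The proof of Proposition \ref{prop:1} used the dynamics only through the invertible matrices $A_\tau$ and $J_\tau$. Take these to be the two kinds of update matrices. \hfill$\square$

\medskip
Part (ii) allows the coefficients to depend on node degrees, because only matchings occur. It applies to the Euler discretization of any leaderless flow for all but finitely many step sizes.

\section{Further Discussions}\label{sec:5}

\subsection{Blocks of Equations}
Proposition \ref{prop:1} shows that the rank hypothesis in zero-gradient-sum flows cannot be removed by adding states.

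\begin{thm}\label{thm:4}
Let $\mathcal{H}$ be a family of matrices with $m$ columns whose kernels have trivial intersection. The following are equivalent.
\begin{enumerate}[(i)]
\item Some leaderless linear flow, independent of $N$, solves every least squares problem of rank $m$ in which each node holds a block from $\mathcal{H}$.
\item Every matrix in $\mathcal{H}$ has full column rank.
\end{enumerate}
\end{thm}
\noindent{\em Proof.}
Under (ii), let $\Hb_{(i)}$ be the block of node $i$. Use (\ref{eq:mass}) with $\Mb_i=\Hb_{(i)}^\top\Hb_{(i)}$ and $\Mb_i\xb_i(0)=\Hb_{(i)}^\top z_i$, as in \cite{lutang}. Convergence under switching was shown in the proof of Theorem \ref{thm:2}.(ii).

If (ii) fails, choose $\Hb_0\in\mathcal{H}$ with a nonzero kernel, and finitely many further members so that the common kernel is trivial. For any $d$, Proposition \ref{prop:1} applies once $N$ is large enough. \hfill$\square$

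\subsection{Nonquadratic Costs}
The proof of Theorem \ref{thm:1} extends beyond least squares. Suppose each local cost $f_i$ has a $1$-Lipschitz gradient. Suppose also that $f=\sum_if_i$ has infimum $f^\ast>-\infty$ and satisfies $\|\nabla f\|^2\ge2\sigma(f-f^\ast)$ for some $\sigma>0$. Put
\[
g_1(\xb)=-(N-1)\|\xb\|^2-f_1(\xb),\qquad g_i(\xb)=\|\xb\|^2-f_i(\xb)\quad(i\ge2).
\]
Each $\nabla g_i$ has a $1$-Lipschitz inverse, so we may consider
\[
\dot\wb_i=\sum_{j\in\mathcal{N}_i(t)}(\xb_j-\xb_i),\qquad \nabla g_i(\xb_i)=\wb_i,\qquad \wb_i(0)=0 .
\]
Since $\sum_i\wb_i=0$, the function $\mathcal{W}=\sum_i(\wb_i^\top\xb_i-g_i(\xb_i))-f^\ast$ equals
\[
f(\xb_1)-f^\ast+\sum_{i\ge2}\big[g_i(\xb_1)-g_i(\xb_i)-\wb_i^\top(\xb_1-\xb_i)\big].
\]
Each bracket lies between $\frac12\|\xb_1-\xb_i\|^2$ and $\frac32\|\xb_1-\xb_i\|^2$. Moreover, $\nabla f(\xb_1)=\sum_{i\ge2}(\nabla g_i(\xb_i)-\nabla g_i(\xb_1))$. Hence $\mathcal{W}$ is at most a constant times $\max_i\|\xb_i-\xb_1\|^2$. As $\dot{\mathcal{W}}=-\sum_{\{i,j\}\in\mathcal{E}(t)}\|\xb_i-\xb_j\|^2$, Lemma \ref{lem:1} shows that both $f(\xb_1)-f^\ast$ and the disagreement decay exponentially.

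\subsection{Knowledge of the Network Size}
The leader in Theorem \ref{thm:1} uses the exact value of $N$. If it uses $N'>N$ instead, then $\sum_i\Mb_i=-\Hb^\top\Hb-2(N'-N)\Ib_m$. The same argument then gives exponential convergence to the regularized solution
\[
\big(\Hb^\top\Hb+2(N'-N)\Ib_m\big)^{-1}\Hb^\top\zb .
\]
Theorem \ref{thm:2} shows that knowledge of $N$ without a leader does not allow an exact flow of bounded order. We do not know whether a leader without knowledge of $N$ does.

\section{Conclusions}\label{sec:6}
We determined the order that a constant-coefficient linear flow needs in order to solve least squares problems exactly over uniformly jointly connected undirected networks. With one leader that knows the network size, the order is $m$, and a weighted consensus flow attains it with an explicit exponential rate. Without a leader, the order grows linearly with the network size, even on almost perfectly conditioned problems. The inexactness of the A-H-U flow under switching is thus one instance of a limitation shared by all leaderless linear flows of bounded order.

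Several questions remain open. These include the sharp dependence on $m$ in Theorem \ref{thm:2}, the lower bound for discrete-time iterations with singular update matrices, and an analog of Theorem \ref{thm:1} for general directed networks.

\end{document}
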